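# Theoretical Analysis of Class-Regularized Optimal Transport: a Convex Limit and a Joint Error of Order ε^{3/2}

Claude

*Autonomous unpublished manuscript*

**Abstract.** In domain adaptation (DA), entropic optimal transport is often combined with a non-convex penalty that discourages a target point from receiving mass from several source classes. Redko, Habrard and Sebban suggested that this penalty works by lowering the joint error λ in their generalization bound. We ask how much it lowers λ. We first show that, for large samples, the penalized problem has a convex limit that does not depend on the weight of the penalty. We then consider two classes with a smooth interface and a positive definite affine shift. At entropic regularization ε, the joint error is O(ε^{3/2}). For uniform data this order is exact unless the interface consists of spheres, whereas the entropic plan has error of order ε^{1/2} and its best rounding by a threshold has error of order ε. The gain has a geometric cause: rounding moves the class boundary by mean curvature, while the penalty moves it by the slower Hele-Shaw flow.

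## 1 Introduction

A DA algorithm learns from labeled source data and is tested on a different target distribution. Courty et al. [6,7] proposed to carry the labels across with an optimal transport plan. Entropic regularization [8] makes the plan cheap to compute, but it also blurs the labels. To counter this, [6] adds a concave penalty on the mass that each class sends to each target point.

Redko, Habrard and Sebban [16] bound the target error by the source error, a Wasserstein distance, a sampling term and the joint error λ of the best hypothesis on both domains. Transport removes the distance, so the value of a plan is decided by λ. They argue that the class penalty acts on λ, and that this explains its advantage over the entropic plan. They do not quantify the effect, and we know of no later result that does. In particular, it is not clear that the penalty does more than round the entropic plan.

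We show that it does more. Our first result identifies the large-sample limit of the penalized problem, for any number of classes and any compactly supported domains with an absolutely continuous target. Our second result determines the joint error of this limit under an affine shift. For uniform data and a smooth, non-spherical interface, the orders are as follows.

| Labels transferred by | Error |
|---|---|
| the entropic plan | Θ(ε^{1/2}) |
| the entropic plan, rounded at the best threshold | Θ(ε) |
| the class-regularized plan | Θ(ε^{3/2}) |

Section 2 fixes the notation. Section 3 derives the convex limit, and Section 4 bounds its joint error from both sides. Section 5 compares the result with the entropic plan and with earlier work. A boundary-layer estimate is proved in the Supplementary material.

## 2 Definitions and notations

### 2.1 Entropic optimal transport

As in [6], the cost is the squared Euclidean distance. Fix $\varepsilon>0$ and put $\sigma=\sqrt{\varepsilon/2}$. Let $k$ be the density of $\mathcal N(0,\sigma^2I_d)$, so that $-\log k(x-y)=|x-y|^2/\varepsilon+\text{const}$, and let $K$ denote convolution with $k$. For a probability $q$ and a finite measure $\alpha$, put $\mathrm{KL}(q|\alpha)=\int\log(dq/d\alpha)\,dq$.

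Let $\alpha,\beta$ be measures of equal positive mass on a compact subset of $\mathbb R^d$. Writing their couplings as $q_y(dx)\beta(dy)$, define
$$\mathcal T(\alpha,\beta)=\min\int \mathrm{KL}\big(q_y\,|\,k(\cdot-y)\alpha\big)\,\beta(dy).$$
We use three standard facts, stated in [9] for probability measures and extended by scaling.

- **(F1)** $\mathcal T$ is weakly continuous.
- **(F2)** The optimal coupling has $q_y=k(\cdot-y)e^{u-Su(y)}\alpha$, where $u$ is continuous and $Su=\log K(e^u\alpha)$. The derivative of $\mathcal T(\alpha,\cdot)$ at $\beta$ in the direction $\beta'-\beta$ is $-\int Su\,d(\beta'-\beta)$.
- **(F3)** If $\alpha=\beta$, one can take $u=-Su$.

### 2.2 Domain adaptation with the class penalty

Let $\mu_S,\mu_T$ be compactly supported probabilities on $\mathbb R^d$, with $\mu_T$ absolutely continuous. Let $f_S,f_T:\mathbb R^d\to\{1,\dots,L\}$ be Borel labeling functions. The restriction of $\mu_S$ to $\{f_S=c\}$ is denoted by $\mu_c$ and is assumed to be nonzero.

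Let $(x_i)_{i\le N_S}$ and $(y_j)_{j\le N_T}$ be initial segments of i.i.d. sequences from $\mu_S$ and $\mu_T$, with empirical measures $\hat\mu_S,\hat\mu_T$. Write $\gamma(c,j)=\sum_{i:f_S(x_i)=c}\gamma_{ij}$. The problem of [6], displayed in [16, Section 3.1], is
$$\min_{\gamma\in\Pi(\hat\mu_S,\hat\mu_T)}\ \sum_{i,j}\gamma_{ij}|x_i-y_j|^2+\varepsilon\sum_{i,j}\gamma_{ij}\log\gamma_{ij}+\eta\sum_{j,c}\gamma(c,j)^{1/2}.\tag{1}$$

**Definition 1.** The joint error of a plan $\gamma$ is $\lambda(\gamma)=\gamma\{(x,y):f_S(x)\ne f_T(y)\}$.

This is the term λ of [16], for the 0–1 loss, once the labeled mass has been moved along $\gamma$. Indeed, the new source domain is the law of $(y,f_S(x))$, whose first marginal is the target marginal. The errors of any hypothesis on the two domains add up to at least $\lambda(\gamma)$, with equality for $f_T$.

## 3 The large-sample limit

### 3.1 A convex problem

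Split $\gamma\in\Pi(\mu_S,\mu_T)$ according to the source class:
$$\gamma=\sum_c q_{c,y}(dx)\,\nu_c(dy),\qquad \sum_c\nu_c=\mu_T,\qquad \int q_{c,y}\,\nu_c(dy)=\mu_c .$$
Thus $\nu_c$ is the part of the target that receives label $c$. Define
$$F(\gamma)=\sum_c\int \mathrm{KL}\big(q_{c,y}\,|\,k(\cdot-y)\mu_c\big)\,\nu_c(dy).$$
This functional is convex, because relative entropy is jointly convex. Up to a constant,
$$\varepsilon F(\gamma)=\mathbb E|X-Y|^2+\varepsilon\,I\big(X;Y\mid f_S(X)\big),\qquad (X,Y)\sim\gamma .$$
It is the entropic objective with the mutual information conditioned on the label.

For a bounded function $u$, put
$$S_cu=\log K(e^u\mu_c),\qquad q^u_{c,y}=k(\cdot-y)e^{u-S_cu(y)}\mu_c,$$
$$D(u)=\int u\,d\mu_S-\int\max_cS_cu\,d\mu_T .$$

**Lemma 1.** *For every plan $\gamma$ and every bounded $u$,*
$$F(\gamma)-D(u)=\sum_c\int\Big[\mathrm{KL}(q_{c,y}|q^u_{c,y})+\max_bS_bu(y)-S_cu(y)\Big]\nu_c(dy).\tag{2}$$

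*Proof.* We have
$$\mathrm{KL}(q_{c,y}|q^u_{c,y})=\mathrm{KL}\big(q_{c,y}|k(\cdot-y)\mu_c\big)-\int u\,dq_{c,y}+S_cu(y).$$
Integrate against $\nu_c$ and sum over $c$. □

**Lemma 2.** *$F$ has a unique minimizer $\gamma_\varepsilon$. It assigns hard labels: $\nu_c=\mu_T|_{B_c}$ for a partition $(B_c)$ of the target.*

*Proof.* Minimizing $F$ amounts to minimizing $\sum_c\mathcal T(\mu_c,\nu_c)$ over the decompositions $(\nu_c)$ of $\mu_T$ with the right masses. These form a compact convex set, so a minimizer exists by (F1).

On class $c$, let $u$ be the potential given by (F2) for $(\mu_c,\nu_c)$. By the first-order condition, $(\nu_c)$ maximizes $\sum_c\int S_cu\,d\nu'_c$ over all decompositions $(\nu_c')$. This is a transport problem between $\mu_T$ and $L$ atoms. By Kantorovich duality, after adding a constant to $u$ on each class, $\nu_c$ is concentrated on
$$B_c=\{S_cu=\max_bS_bu\}.$$

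For $b\ne c$, the function $e^{S_cu}-e^{S_bu}$ is the Gaussian convolution of a nonzero signed measure. It is therefore real analytic and not identically zero, so $B_b\cap B_c$ is Lebesgue-null. Hence $\nu_c=\mu_T|_{B_c}$.

The right side of (2) vanishes for this plan and this $u$. It must then vanish for every minimizer, which determines both $\nu_c$ and $q_{c,y}$. □

### 3.2 Convergence of the penalized plans

Let $\hat F$ be the functional $F$ built from the empirical measures.

**Theorem 1.** *Fix $\varepsilon>0$. Let $N_S,N_T\to\infty$, with $2\varepsilon N_T^{-1/2}\le\eta=o(N_T^{1/2})$. Let $\hat\gamma$ be a global minimizer of (1), or a minimizer of the convex function $\hat F$. Then, almost surely,*
$$\sum_j\hat\gamma(c,j)\,\delta_{y_j}\to\mu_T|_{B_c}\ \text{ weakly for every }c,\qquad \lambda(\hat\gamma)\to\lambda(\gamma_\varepsilon).$$

*Proof.* Let $P_j=(N_T\gamma(c,j))_c$ be the label distribution received by $y_j$, and let Ent denote Shannon entropy. By the chain rule, the objective in (1) equals a constant plus
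$$\varepsilon\hat F(\gamma)+\frac1{N_T}\sum_jw(P_j),\qquad w(P)=\eta\sqrt{N_T}\Big(\sum_c\sqrt{P_c}-1\Big)-\varepsilon\,\mathrm{Ent}(P).$$
Jensen's inequality gives
$$\mathrm{Ent}(P)\le2\log\sum_c\sqrt{P_c}\le2\Big(\sum_c\sqrt{P_c}-1\Big).$$
Thus $0\le w\le\eta\sqrt{LN_T}$. Also $w(P)=0$ when $P$ charges a single class.

We build a competitor. Give $y_j$ the label $c$ if $y_j\in B_c$. By the law of large numbers, the resulting class proportions differ from those of the source sample by $o(1)$. Remove the labels of $o(N_T)$ points so that no class exceeds its quota. Then fill these points one after another with the missing mass, class by class. At most $L-1$ points receive more than one class. Within each class, use the optimal entropic coupling.

For this plan the term in $w$ is at most $L^{3/2}\eta/\sqrt{N_T}=o(1)$, and $\hat F\to\min F$ by (F1). Since $w\ge0$, either choice of $\hat\gamma$ satisfies $\limsup\hat F(\hat\gamma)\le\min F$.

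Put $\hat\nu_c=\sum_j\hat\gamma(c,j)\delta_{y_j}$, and let $\hat\mu_c$ be the class-$c$ part of $\hat\mu_S$. We have $\hat F(\hat\gamma)\ge\sum_c\mathcal T(\hat\mu_c,\hat\nu_c)$. By (F1) and Lemma 2, the only possible limit point of $\hat\nu_c$ is $\mu_T|_{B_c}$.

Finally, $\lambda(\hat\gamma)=\sum_c\hat\nu_c\{f_T\ne c\}$. Approximate these indicators in $L^1(\mu_T)$ by continuous functions. As $\hat\nu_c\le\hat\mu_T$, the law of large numbers controls the approximation error. □

In particular, all fixed weights $\eta>0$ lead to the same limit, and convex optimization reaches it. The theorem makes no claim about local minimizers of (1), such as those that the majorization–minimization scheme of [6] may return.

## 4 A sharp bound for the joint error

We now take the shifts for which [7, Section 3.4] proves exact recovery by unregularized transport. Any error is then due to regularization.

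**Assumption A.** Let $d\ge2$. The source has a smooth positive density $\rho$ on $\overline\Omega$, where $\Omega$ is bounded, open and connected, with smooth boundary. Class 1 is a nonempty open set $A_1$ with smooth boundary $\Gamma$ and $\overline{A_1}\subset\Omega$. Class 2 is $A_2=\Omega\setminus\overline{A_1}$. The labeled target domain is the image of the source under $T(x)=Mx+t_0$, with $M$ symmetric positive definite.

The cost $|x-Tx'|^2$ differs from $|M^{1/2}(x-x')|^2$ by a function of $x$ plus a function of $x'$. After a linear change of variables we may therefore assume that $T$ is the identity. All geometric quantities refer to these coordinates.

Let $n$ be the outer normal of $A_1$. Let $H$ be the sum of the principal curvatures of $\Gamma$, positive for a ball, and let $r(y)=\operatorname{dist}(y,\Gamma)$. We regard $B_1,B_2$ as subsets of $\Omega$. Multiplying $\rho$ by a constant does not change them, so for uniform data we compute with $\rho=1$. Throughout, $\sigma$ is small and constants do not depend on it.

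### 4.1 Transporting one class to itself

For $E\in\{A_1,A_2,\Omega\}$, (F3) gives a positive function $a_E$ on $\mathbb R^d$ with
$$a_E=K(\rho1_E/a_E).$$
The next lemma shows that this function detects the curvature of $\partial E$. It is proved in the Supplementary material.

**Lemma 3.**

*(i) $a_E\le C$ on $\mathbb R^d$, and $a_E\ge C^{-1}$ on $\overline E$.*

*(ii) If $\rho=1$, then $|a_E(x)-1|\le Ce^{-\operatorname{dist}(x,E^c)/(C\sigma)}$.*

*(iii) There are constants $\vartheta>0$ and $\vartheta'$, depending at most on $d$, such that uniformly on $\partial E$,*
$$\log a_E=\tfrac12\log\rho-\tfrac12-\sigma\big(\vartheta H_E+\vartheta'\partial_{n_E}\log\rho\big)+O(\sigma^2).$$
*Here $n_E$ and $H_E$ are the outer normal and the curvature of $E$.*

Put $\kappa=2\vartheta H+2\vartheta'\partial_n\log\rho$, and let $(\psi_1,\psi_2)$ solve
$$\begin{gathered}\operatorname{div}(\rho\nabla\psi_c)=0\ \text{ in }A_c,\qquad \partial_{n_\Omega}\psi_2=0\ \text{ on }\partial\Omega,\\ \psi_1-\psi_2=\kappa\quad\text{and}\quad\partial_n\psi_1=\partial_n\psi_2\ \text{ on }\Gamma.\end{gathered}\tag{3}$$
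A solution is obtained by minimizing $\sum_c\int_{A_c}\rho|\nabla\psi_c|^2$ under the jump condition. It is unique up to a common constant. Since the data are smooth, each $\psi_c$ is smooth on $\overline{A_c}$ [13, Chapter 4], and we extend it to a function in $C_c^\infty(\mathbb R^d)$.

For $\rho=1$, (3) is the pressure equation of the two-phase Hele-Shaw flow with surface tension $2\vartheta$. The velocity is $v=-\nabla\psi_c$ on $A_c$.

### 4.2 The upper bound

**Theorem 2.** *Under Assumption A, $\lambda(\gamma_\varepsilon)\le C\varepsilon^{3/2}$.*

*Proof.* We construct a potential and a plan whose gap (2) is $O(\sigma^5)$.

*Step 1: the potential.* On $A_c$, define
$$u^0=-\log a_{A_c},\qquad u=u^0+\sigma\psi_c,$$
and write $q^0=q^{u^0}$. Then $S_cu^0=\log a_{A_c}$ and
$$\int q^0_{c,y}\,\mu_c(dy)=\mu_c.\tag{4}$$
By Lemma 3(i), whenever $\operatorname{dist}(y,A_c)\le R\sigma$, the densities of both $q^0_{c,y}$ and $q^u_{c,y}$ satisfy
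$$C_R^{-1}\,k(x-y)1_{A_c}(x)\le q_{c,y}(x)\le C_R\,k(x-y)1_{A_c}(x).\tag{5}$$

Let $m=S_1u-S_2u$. For $z\in\Gamma$, (5) gives
$$S_cu(z)=\log a_{A_c}(z)+\log\int e^{\sigma\psi_c}dq^0_{c,z}=\log a_{A_c}(z)+\sigma\psi_c(z)+O(\sigma^2).$$
The normals and curvatures of $A_1$ and $A_2$ are opposite on $\Gamma$. Lemma 3(iii) and (3) therefore give
$$m(z)=-\sigma\kappa+\sigma(\psi_1-\psi_2)+O(\sigma^2)=O(\sigma^2).\tag{6}$$

*Step 2: its margin.* We claim that, for $y\in A_c$ and $b\neq c$,
$$S_cu(y)-S_bu(y)\ge\frac{r(y)}{C\sigma}-C\sigma^2.\tag{7}$$
By Lemma 3(i), $S_cu(y)\ge-C$ and $S_bu(y)\le C-r(y)^2/(4\sigma^2)$. This proves (7) when $r(y)\ge R\sigma$, for a large constant $R$ that we now fix.

Otherwise write $y=z+sn(z)$, with $z\in\Gamma$ and $|s|\le R\sigma$. Differentiation gives
$$\sigma^2\,n(z)\cdot\nabla m(y)=\int(x-z)\cdot n(z)\,dq^u_{1,y}-\int(x-z)\cdot n(z)\,dq^u_{2,y}.$$
On $A_1$ we have $(x-z)\cdot n(z)\le C|x-z|^2$. Moreover, $A_1$ contains the ball of radius $\sigma$ centered at $z-2\sigma n(z)$. By (5), the first integral lies in $[-C\sigma,-\sigma/C]$. In the same way, the second lies in $[\sigma/C,C\sigma]$. Integrating along the normal and using (6), we obtain (7), and also
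$$|m(y)|\le C\big(\sigma^2+r(y)/\sigma\big)\quad\text{when }r(y)\le R\sigma.\tag{8}$$

*Step 3: a measure-preserving map.* By (3), the bounded field $J=\rho v$ is divergence-free in $\Omega$ in the sense of distributions, and it is tangent to $\partial\Omega$. Its tangential part jumps across $\Gamma$, so we smooth it there.

Let $\zeta_\sigma$ be a mollifier supported in a ball of radius $\sigma$, and let $\chi\in C_c^\infty(\Omega)$ equal 1 near $\Gamma$. Put $J'=J+\chi(J*\zeta_\sigma-J)$. Its divergence is $\nabla\chi\cdot(J*\zeta_\sigma-J)$, which has integral zero and is $O(\sigma)$ in $C^1$. By Schauder estimates, the Neumann problem $\Delta p=\operatorname{div}J'$ has a solution with $\|p\|_{C^2}=O(\sigma)$.

The field $v_\sigma=(J'-\nabla p)/\rho$ is then tangent to $\partial\Omega$ and satisfies
$$\operatorname{div}(\rho v_\sigma)=0,\qquad|v_\sigma|\le C,\qquad|\nabla v_\sigma|\le C/\sigma,\qquad\int_\Omega|v_\sigma-v|^2\le C\sigma .$$
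Its flow $\Theta$ at time $\sigma^3$ preserves $\mu_S$, and
$$\Theta y-y=\sigma^3v_\sigma(y)+O(\sigma^5).$$

*Step 4: the competitor.* Define $\tilde\gamma$ by $\tilde\nu_c=\Theta_\#\mu_c$ and $\tilde q_{c,\Theta y}=q^0_{c,y}$. By (4) and Step 3, this is a coupling of $\mu_S$ and $\mu_T$.

For $y\in A_c$, the measure $q^u_{c,\Theta y}$ is proportional to $e^\xi q^0_{c,y}$, where
$$\xi(x)=\sigma\big(\psi_c(x)-\psi_c(y)\big)+\sigma^{-2}(x-y)\cdot(\Theta y-y).$$
Because $v=-\nabla\psi_c$, the linear terms nearly cancel:
$$|\xi(x)|\le C\sigma|x-y|^2+\sigma|x-y|\big(|v_\sigma-v|(y)+C\sigma^2\big).$$
In particular $\xi$ is bounded on $\Omega$. Using (5),
$$\mathrm{KL}(q^0_{c,y}|q^u_{c,\Theta y})\le\int(e^\xi-1-\xi)\,dq^0_{c,y}\le C\sigma^6+C\sigma^4|v_\sigma-v|^2(y).$$
The integral of this over $y$ is $O(\sigma^5)$.

The other term of (2) is $(\max_bS_bu-S_cu)(\Theta y)$. By (7) and $|\Theta y-y|\le C\sigma^3$, it vanishes unless $r(y)\le C\sigma^3$. On that layer it is $O(\sigma^2)$ by (8). Hence $F(\tilde\gamma)-D(u)\le C\sigma^5$.

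*Step 5: conclusion.* Since $F(\gamma_\varepsilon)\le F(\tilde\gamma)$, we also have $F(\gamma_\varepsilon)-D(u)\le C\sigma^5$. Let $q^*_{c,y}$ be the conditional laws of $\gamma_\varepsilon$, and let $W=A_1\triangle B_1$ be the mislabeled set. Lemma 1 and (7) give
$$\int_{B_1}\mathrm{KL}(q^*_{1,y}|q^u_{1,y})\,dy+\int_W\Big(\frac{r(y)}{C\sigma}-C\sigma^2\Big)_+dy\le C\sigma^5.\tag{9}$$
Split $W$ at $r=C'\sigma^3$, with $C'$ large. The inner part has volume $O(\sigma^3)$. On the outer part, (9) bounds the integral of $r$ by $C\sigma^6$. Thus
$$|W|\le C\sigma^3,\qquad\int_Wr(y)\,dy\le C\sigma^6.\tag{10}$$
Finally, $\lambda(\gamma_\varepsilon)=\mu_T(W)$. □

### 4.3 The displacement of the boundary

The same estimates identify the leading term of the error. In the weak sense, the class boundary follows the Hele-Shaw flow for a time $\sigma^3$.

**Theorem 3.** *Under Assumption A with uniform data, for every smooth $\phi$,*
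$$\lim_{\varepsilon\to0}\ \sigma^{-3}\Big(\int_{B_1}\phi-\int_{A_1}\phi\Big)=-\int_\Gamma\phi\,\partial_n\psi_1 .\tag{11}$$
*Consequently,*
$$\liminf_{\varepsilon\to0}\frac{\lambda(\gamma_\varepsilon)}{(\varepsilon/2)^{3/2}}\ge\frac1{|\Omega|}\int_\Gamma|\partial_n\psi_1| .$$
*The right side is positive unless every component of $\Gamma$ is a sphere.*

*Proof.* Write $\mathbb E^*_y,\mathbb E^u_y,\mathbb E^0_y$ for expectation under $q^*_{1,y},q^u_{1,y},q^0_{1,y}$. The marginal constraint gives
$$\int_{A_1}\phi-\int_{B_1}\phi=\int_{B_1}\big(\mathbb E^*_y\phi-\phi(y)\big)\,dy .$$
By (10), the set $W\cap\{r>\sigma\}$ has volume $O(\sigma^5)$ and can be discarded. At all remaining points of $A_1\cup B_1$, (5) applies with $R=1$.

At such points $\phi$ is sub-Gaussian under $q^u_{1,y}$, with variance proxy $C\sigma^2$. The Donsker–Varadhan formula then gives
$$|\mathbb E^*_y\phi-\mathbb E^u_y\phi|\le C\sigma\,\mathrm{KL}(q^*_{1,y}|q^u_{1,y})^{1/2}.$$
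By (9) and Cauchy–Schwarz, replacing $\mathbb E^*_y$ by $\mathbb E^u_y$ costs $O(\sigma^{7/2})$. Since $|\mathbb E^u_y\phi-\phi(y)|\le C\sigma$, replacing $B_1$ by $A_1$ then costs $O(\sigma^4)$. With (4), we arrive at
$$\begin{aligned}\int_{A_1}\phi-\int_{B_1}\phi&=\int_{A_1}\big(\mathbb E^u_y\phi-\mathbb E^0_y\phi\big)dy+O(\sigma^{7/2})\\&=\sigma\int_{A_1}\operatorname{Cov}^0_y(\phi,\psi_1)\,dy+O(\sigma^{7/2}).\end{aligned}$$
The second line comes from expanding the tilt $e^{\sigma(\psi_1-\psi_1(y))}$, with an error $O(\sigma^5)$.

Fix $y\in A_1$ and let $X\sim q^0_{1,y}$. By Lemma 3(ii), the density of $(X-y)/\sigma$ tends to the standard Gaussian density. By (5) it is dominated by a multiple of that density. Hence $\sigma^{-2}\operatorname{Cov}^0_y(\phi,\psi_1)\to\nabla\phi(y)\cdot\nabla\psi_1(y)$, boundedly. As $\psi_1$ is harmonic, Green's formula gives (11). Taking the supremum over $|\phi|\le1$ gives the lower bound.

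If $\partial_n\psi_1=0$ on $\Gamma$, then each $\psi_c$ solves a homogeneous Neumann problem and is locally constant. Since $\vartheta>0$, so is $H$. By Alexandrov's theorem [1], a closed connected embedded hypersurface of constant mean curvature is a sphere. □

## 5 Comparison to the entropic plan and to existing results

Let $\gamma^{\rm ent}_\varepsilon$ be the entropic plan between $\mu_S$ and $\mu_T$, which is the large-sample limit of (1) when $\eta=0$. Let $P(y)$ be the share of class 1 in the mass that it sends to $y$. The obvious way to obtain hard labels is to predict class 1 on $\{P>t\}$. We allow the threshold $t$ to be chosen with knowledge of the true labels.

**Proposition 1.** *Under Assumption A with uniform data, as $\varepsilon\to0$,*
$$\lambda(\gamma^{\rm ent}_\varepsilon)\sim\frac{|\Gamma|}{|\Omega|}\sqrt{\frac\varepsilon\pi},$$
$$\inf_t\mu_T\big(\{P>t\}\triangle A_1\big)=\frac{\varepsilon}{4|\Omega|}\min_{h\in\mathbb R}\int_\Gamma|H-h|+O(\varepsilon^{3/2}).$$

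*Proof.* By Lemma 3(i)–(ii), uniformly on $\Omega$,
$$P=K(1_{A_1}/a_\Omega)/a_\Omega=K1_{A_1}+O(e^{-1/(C\sigma)}).$$
We also have $|K1_{A_1}-1_{A_1}|\le Ce^{-r^2/(4\sigma^2)}$. Let $\Phi$ be the standard normal distribution function. Writing $\Gamma$ as a graph over its tangent plane at $z$ gives, uniformly for bounded $s$,
$$P\big(z+\sigma s\,n(z)\big)=\Phi\big(-s-\sigma H(z)/2\big)+O(\sigma^2).$$
The plan is symmetric, so
$$|\Omega|\,\lambda(\gamma^{\rm ent}_\varepsilon)=2\int_{A_2}P\sim2\sigma|\Gamma|\int_0^\infty\Phi(-s)\,ds .$$
This is the first claim.

Now let $t=\Phi(-s_0)$ with $|s_0|\le1$. On the normal at $z$, the predicted label changes at signed distance $\sigma s_0-\sigma^2H(z)/2+O(\sigma^3)$ from $\Gamma$. The mislabeled volume is therefore
$$(1+O(\sigma))\int_\Gamma\big|\sigma s_0-\sigma^2H/2\big|+O(\sigma^3).$$
For all other thresholds it is at least $\sigma/C$, by monotonicity in $t$. Minimizing over $s_0$ gives the second claim. □

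Theorems 2 and 3 and Proposition 1 establish the table of the introduction. A threshold can only make one global correction to the class masses. The penalized plan must deliver each class to the region that carries its label, so shifting the boundary requires moving mass through the interior of the classes. That cost suppresses the term of order $\varepsilon$.

**Remark 1.** The penalty can hurt when $\varepsilon$ is large. As $\varepsilon\to\infty$, Pinsker's inequality forces the coupling within each class towards a product, uniformly in $(\nu_c)$. The limiting labels then minimize $\sum_c\int|y-\bar x_c|^2d\nu_c$, where $\bar x_c$ is the mean of class $c$.

Take identical domains, a unit vector $e$ and $\delta\in(0,1/2)$. Put a fraction $1-\delta$ of class 1 in a small ball around $-e$, and the rest in a small ball around $2e/\delta$. Let class 2 be the mirror image. The limiting rule assigns class 1 to $\{y\cdot e>0\}$, so $\lambda(\gamma_\varepsilon)\to1-\delta$, while $\lambda(\gamma_\varepsilon^{\rm ent})\to1/2$.

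Earlier work on class-aware transport is mainly algorithmic. The penalty in (1) was replaced by convex group norms in [7,4,10] and by submodular costs in [2]. The recovery theorem of [7] concerns unregularized transport between paired samples. Small-$\varepsilon$ expansions such as [5] concern the entropic cost without labels. We know of no earlier limit theorem or error rate for (1).

Several of our ingredients have precedents. That a sum of many non-convex terms is nearly convex goes back to [3], and non-convex column constraints in transport are convexified in [12]. The expansion in Proposition 1 is the classical one behind threshold dynamics for mean curvature flow [14,17]. The Hele-Shaw flow was interpreted as a Wasserstein gradient flow in [15], and its two-phase version was built from transport and heat content in [11]. In those works a surface energy is put into the objective. Here no such term is present, and it emerges from the entropy and the class penalty together.

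## 6 Conclusion

For large samples, the class penalty replaces the mutual information of entropic transport by the mutual information given the label. For smooth classes under a positive definite affine shift, this brings the joint error down to $O(\varepsilon^{3/2})$, an order that thresholding the entropic plan does not reach in general. This gives a quantitative form to the explanation proposed in [16], and Remark 1 shows that the explanation can fail under strong regularization.

We have not treated nonlinear optimal maps, junctions of three classes, or $\varepsilon$ decreasing with the sample size.

## Supplementary material

We dilate space by $1/\sigma$, so that $k$ is now the standard Gaussian density. We write $\langle x\rangle=1+|x|$.

### A. A linear estimate

**Lemma 4.** *Let $0\le V\le V_{\max}$, and let $f$ have polynomial growth. The equation $\delta+K(V\delta)=f$ has a unique solution of polynomial growth. For some $\beta,C>0$ depending only on $d$ and $V_{\max}$,*
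$$|\delta(x_0)|\le|f(x_0)|+C\big\|e^{-\beta|\cdot-x_0|}f\big\|_{L^2}\quad\text{for all }x_0 .$$
*In particular, $|f|\le\langle x\rangle^\ell$ implies $|\delta|\le C_\ell\langle x\rangle^\ell$.*

*Proof.* We use the Combes–Thomas conjugation argument. The function $g=\sqrt V\delta$ must solve
$$(I+\sqrt VK\sqrt V)g=\sqrt Vf.$$
Conversely, a solution $g$ yields $\delta=f-K(\sqrt Vg)$. Since $K$ is positive semidefinite, the operator on the left has an inverse of norm at most 1 on $L^2$.

Let $\omega=e^{-\beta|\cdot-x_0|}$. The kernel of $\omega K\omega^{-1}-K$ is bounded in absolute value by $k(x-y)(e^{\beta|x-y|}-1)$. For small $\beta$, its operator norm is at most $1/(2V_{\max})$. The equation for $g$ is therefore uniquely solvable in $L^2(\omega^2dx)$, a space that does not depend on $x_0$, and $\|\omega g\|_2\le2\|\omega\sqrt Vf\|_2$. Cauchy–Schwarz gives $|K(\sqrt Vg)(x_0)|\le C\|\omega g\|_2$. □

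### B. Proof of Lemma 3

Write $a=a_E$.

**(i)** Let $\alpha$ be the measure with density $\rho1_E/a$, and let $U$ be a unit ball. On $U$ we have $a=K\alpha\ge\alpha(U)/C$. Hence $\alpha(U)^2\le C$. Summing over a cover by unit balls gives $a\le C$.

It follows that $\alpha$ has density at least $1/C$ on $E$. Every unit ball centered in $\overline E$ meets $E$ in a volume bounded below, so $a\ge1/C$ on $\overline E$. The density of $\alpha$ is then bounded, and so is $\nabla a$.

**(ii)** For $\rho=1$, the function $\delta=a-1$ solves $\delta+K(1_E\delta/a)=-K1_{E^c}$. The right side has Gaussian decay in the distance to $E^c$. Apply Lemma 4.

**(iii)** *The half-space.* Let $\mathbb H=\{x_d<0\}$. Take $\rho=1$ and balls increasing to $\mathbb H$. By (i) and Arzelà–Ascoli, we obtain a Lipschitz solution of $a_0=K(1_{\mathbb H}/a_0)$ that is bounded above, and bounded below on $\overline{\mathbb H}$. The difference of two such solutions solves the equation of Lemma 4 with $f=0$. So $a_0$ is unique, and it depends only on $x_d$.

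*First-order comparison.* Let $z\in\partial E$. Move $z$ to the origin and $n_E(z)$ to $e_d$. Divide $\rho$ by $\rho(z)$, which divides $a$ by $\sqrt{\rho(z)}$. Within distance $1/(C\sigma)$ of the origin,
$$E=\{x_d<\varphi(x')\},\qquad\varphi(x')=-\tfrac\sigma2Q(x')+O(\sigma^2|x'|^3),$$
where $Q$ is a quadratic form of trace $H_E(z)$. On $E$ we have $\rho=1+\sigma\,\theta\cdot x+O(\sigma^2|x|^2)$, where $\theta$ is the gradient of $\log\rho$ at $z$ before dilation.

Beyond distance $1/(C\sigma)$ we use the trivial bound $1\le C\sigma|x|$. Altogether, $|x_d|\le C\sigma|x|^2$ on $E\triangle\mathbb H$, and
$$K\big(\langle\cdot\rangle^\ell1_{E\triangle\mathbb H}\big)(x)\le C_\ell\,\sigma\langle x\rangle^{\ell+2}.\tag{12}$$

The difference $\delta=a-a_0$ solves $\delta+K(V\delta)=f$, with
$$V=\frac{1_{E\cap\mathbb H}}{a\,a_0},\qquad f=K\Big(\frac{1_{E\setminus\mathbb H}}a-\frac{1_{\mathbb H\setminus E}}{a_0}+\frac{(\rho-1)1_E}a\Big).$$
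By (12) and Lemma 4, $|\delta|\le C\sigma\langle x\rangle^2$.

*Second-order comparison.* It follows that $1/a$ on $E\setminus\mathbb H$, and $1/a_0$ on $\mathbb H\setminus E$, both equal $1/a_0(0)+O(\sigma\langle x\rangle^2)$. Integrate in the last coordinate between $0$ and $\varphi$, and use (12) for the error terms. This gives $f=\sigma f_1+O(\sigma^2\langle x\rangle^4)$, where
$$f_1(x)=-\frac1{2a_0(0)}\int_{\mathbb R^{d-1}}k\big(x-(y',0)\big)Q(y')\,dy'+\int_{\mathbb H}k(x-y)\frac{\theta\cdot y}{a_0(y)}\,dy .$$
With $V_0=1_{\mathbb H}/a_0^2$, the bound on $\delta$ and (12) also give $K((V-V_0)\delta)=O(\sigma^2\langle x\rangle^4)$.

Let $\delta_1$ solve $\delta_1+K(V_0\delta_1)=f_1$. By Lemma 4, $\delta(0)=\sigma\delta_1(0)+O(\sigma^2)$. The number $\delta_1(0)$ is linear in $(Q,\theta)$ and invariant under orthogonal maps of $\mathbb R^{d-1}$. It is thus a fixed linear combination of $\operatorname{tr}Q$ and $\theta_d$. Taking logarithms proves the expansion, with $\log a_0(0)$ in place of $-\frac12$.

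*The constants.* It remains to show that $\log a_0(0)=-\frac12$ and $\vartheta>0$. Take $\rho=1$, let $U_R$ be the ball of radius $R\ge1$, and put $u_R=-\log a_{U_R}$. By concavity in $u$,
$$\mathcal E(R):=\int_{U_R}u_R=\max_u\Big\{\int_{U_R}\big(u+\tfrac12\big)-\frac12\iint_{U_R\times U_R}e^{u(x)+u(y)}k(x-y)\,dx\,dy\Big\},$$
and the maximum is attained at $u_R$. The functions $u_R$ are bounded locally uniformly in $R$ and $x$, so $\mathcal E$ is locally Lipschitz. Differentiating with the maximizer held fixed gives, for almost every $R$,
$$\mathcal E'(R)=\int_{\partial U_R}\big(u_R-\tfrac12\big)=|\partial U_R|\Big(-\log a_0(0)-\frac12+\frac{\vartheta(d-1)}R+O(R^{-2})\Big).$$
The last equality is the expansion just proved, for the unit ball and $\sigma=1/R$. Hence
$$\mathcal E(R)=\big(-\log a_0(0)-\tfrac12\big)|U_R|+\vartheta|\partial U_R|+o(R^{d-1}).$$

By (i) and (ii), $|\mathcal E(R)|\le CR^{d-1}$, so $\log a_0(0)=-\frac12$. Choosing $u=0$ in the maximum gives
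$$\mathcal E(R)\ge\frac12\int_{U_R}K1_{U_R^c}\ge R^{d-1}/C,$$
so $\vartheta>0$. □
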